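# How Many Media Streams Can One Backup Server Protect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ users who start playing infinite media streams at the same time, each with $D$ buffered packets. Every user has an independent free Poisson server whose rate $R_0$ exceeds the playback rate. One costly Poisson server of rate $R_c$ backs up all of them, one user at a time. Let $\alpha_0<\alpha_1$ be the interruption exponents of a lone user without and with the backup, and let $\theta=\alpha_1/\alpha_0$. We prove that, as $n\to\infty$ and uniformly in $D$, the least achievable probability that some user is interrupted is asymptotic to
$$1-\exp\big(-C_*\,n^{\theta}(\log n)^{-(\theta-1)/2}e^{-\alpha_1D}\big),$$
where $C_*>0$ depends only on the rates. For a per-user interruption target $e^{-aD}$ with $\alpha_0<a<\alpha_1$, we deduce the exact asymptotics of the number of users that the backup can protect. This number is exponential in $D$ for online policies, but bounded for off-line policies.

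## I. Introduction

A device that streams video over a free but unreliable network can often fall back on a costly one, such as a cellular link. ParandehGheibi, Médard, Ozdaglar and Shakkottai [1] studied this choice for one user with Poisson packet arrivals. They found that the costly server improves the Quality of user Experience (QoE) mainly by being available. A good policy seldom uses it.

A resource that is seldom used invites sharing. However, users who begin playback together are also at risk together, and a server that is rescuing one of them is unavailable to the others. *Our objective is to determine how many users a single costly server can protect.*

Suppose that a lone user with initial buffer $D$ is interrupted with probability $e^{-\alpha_0D}$ without the backup, and $e^{-\alpha_1D}$ with it. Put $\theta=\alpha_1/\alpha_0$. For $n$ users with independent, identical free servers that are faster than playback, we obtain three results.

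First, sharing requires observing the buffers. For a per-user target $e^{-aD}$ with $a>\alpha_0$, a schedule fixed in advance protects a bounded number of users as $D\to\infty$ (Theorem 1).

Second, serving the lowest buffer raises the union bound to the power $\theta$. The expected number of interrupted users falls from $ne^{-\alpha_0D}$ to at most $(ne^{-\alpha_0D})^\theta$, for every $n$ and $D$ (Theorem 2).

Third, we find the sharp asymptotics of the optimum when the users start together with equal buffers (Theorem 3). The least initial buffer that avoids all interruptions with a fixed probability is
$$\frac{\log n}{\alpha_0}-\frac12\Big(\frac1{\alpha_0}-\frac1{\alpha_1}\Big)\log\log n+\text{constant}+o(1).$$
For $\alpha_0<a<\alpha_1$, the number of users that can each be guaranteed interruption probability $e^{-aD}$ is asymptotic to a constant times
$$\sqrt D\,\exp\Big(\frac{\alpha_0(\alpha_1-a)}{\alpha_1-\alpha_0}D\Big).$$
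The constants are given by a limit, and we have no closed form for them.

The model comes from [1] and its extended version [2], which treat one user and build on [3]. The closest work on sharing concerns Brownian motions that divide a drift. McKean and Shepp [4] maximize the joint survival probability of two particles; see also [5]. In Aldous's "up the river" problem, $n$ particles have no drift of their own. Tang and Tsai [6] proved that pushing the laggard is asymptotically optimal there and saves about $4\sqrt{n/\pi}$ particles. Our users drift to safety unaided, so the outcome is decided by a few extreme trajectories, which the hydrodynamic limit used in [6] does not describe.

The Brownian counterpart of our lowest buffers is the infinite Atlas model with exponentially growing density. Explicit stationary laws for it were found by Sarantsev and Tsai [7] and Tsai [8]. Those papers do not treat the all-time minimum of a finite population. We also have no such formula for Poisson arrivals, and use a coupling instead. Two of our tools adapt familiar ideas: sample-path comparison for balancing policies, as in [9], and exponential potentials from load balancing, as in [10].

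## II. System Model and QoE Metrics

Let $N^1,\dots,N^n$ be Poisson processes of rate $R_0>1$, and let $N^c$ be one of rate $R_c>0$, all independent. Put $R_1=R_0+R_c$. As in [1], playback has unit rate, no packet is redundant, and files are infinite. The buffer of user $i$ is $x_i(t)=D-d_i(t)$, where
$$d_i(t)=t-N^i_t-\int_0^t\mathbf 1\{u_s=i\}\,dN^c_s$$
is its *deficit*. Its *free deficit* is $\xi_i(t)=t-N^i_t$. Thus $d_i(t)\le\xi_i(t)\le t$, and all deficits lie in $t+\mathbb Z$.

**Definition 1 (Sharing policy).** A policy is a process $u_t\in\{0,1,\dots,n\}$ that names the user of the costly server, with $0$ meaning idle. It is predictable for the filtration $(\mathcal F_t)$ generated by the arrivals and an independent random seed. It is *off-line* if it is a deterministic function of time.

User $i$ is interrupted if $x_i$ ever reaches zero. The processes remain defined afterwards. Let $I$ be the number of interrupted users, and let
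$$P_n(D)=\inf_{\text{policies}}\mathbf P(I\ge1).$$

**Definition 2.** A policy is $(D,\epsilon)$-*feasible* if each user is interrupted with probability at most $\epsilon$. The *capacity* $n^*(D,\epsilon)$ is the supremum of the $n$ for which a feasible policy exists.

Feasibility for $n$ users implies feasibility for fewer, since missing users can be simulated. The scarce resource here is the rate of the costly server, and we do not charge for its usage time.

We write $\mathcal Lf$ for the drift of a function $f$ of the buffers, that is, the generator applied to $f$. All functions used below are bounded on bounded time intervals, so Dynkin's formula applies. Positive constants $c,C$ depend only on $R_0,R_c$ and any subscripts, and may change from line to line.

## III. QoE Trade-offs without Sharing

For $r>0$ and $j\in\{0,1\}$, define
$$\psi_j(r)=r-R_j(1-e^{-r}),\qquad R(r)=\frac r{1-e^{-r}}.$$
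The function $R$ increases from $1$ to $\infty$. Let $\alpha_j$ solve $R(\alpha_j)=R_j$. Then $\psi_j(\alpha_j)=0$, and $\psi_j<0$ on $(0,\alpha_j)$. Put
$$\theta=\alpha_1/\alpha_0>1,\qquad v=\psi_0'(\alpha_0)=1-R_0e^{-\alpha_0}\in(0,1).$$

A user served at rate $R_j$ is interrupted with probability $e^{-\alpha_jD}$ [1], [3]. Avoiding all interruptions with a fixed probability therefore needs $D=\alpha_0^{-1}\log n+O(1)$ with no backup. With $n$ dedicated backups it needs $D=\alpha_1^{-1}\log n+O(1)$.

We will use the usual change of measure for a free deficit $\xi$. The martingale $e^{r\xi(t)-t\psi_0(r)}$ is the likelihood ratio of arrival rate $R_0e^{-r}$ against rate $R_0$. In particular,
$$\mathbf P(\xi(t)=y)=e^{-ry+t\psi_0(r)}\,\mathbf P\big(\mathrm{Poisson}(R_0e^{-r}t)=t-y\big).\tag{1}$$
For $r=\alpha_0$, the deficit has drift $v$ under the new measure.

## IV. Design and Analysis of Sharing Policies

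### A. Off-line Policies

**Theorem 1.** *Let $a>\alpha_0$, and let $n_0>R_c/(v(a-\alpha_0))$ be an integer. For all large $D$, no off-line policy for $n\ge n_0$ users is $(D,e^{-aD})$-feasible.*

*Proof.* Choose $s>1/v$ with $\alpha_0+R_cs/n_0<a$. Some user is scheduled for at most $sD/n_0$ time units during $[0,sD]$. With probability at least $e^{-R_csD/n_0}$, it receives no costly packet in that interval. Independently, its free deficit reaches $D$ by time $sD$ with probability $(1-o(1))e^{-\alpha_0D}$, by the change of measure and the law of large numbers. The product exceeds $e^{-aD}$ for large $D$. ∎

### B. Online Lowest-Buffer-First Policy

**Definition 3.** The *lowest-buffer-first* (LBF) policy always serves a user with the smallest buffer. Ties are broken by a uniformly random priority order drawn at time zero.

Rank the users from the smallest buffer to the largest. The free packets received by the user who currently has rank $j$ form the $j$-th *rank clock*. These clocks have intensity $R_0$ and no common jumps. Together with $N^c$, they are therefore independent $(\mathcal F_t)$-Poisson processes.

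**Lemma 1.** *LBF attains $P_n(D)$ for every $n$ and $D$.*

*Proof.* Given any policy, drive an LBF system with the same rank clocks and the same $N^c$. Let $a$ and $a'$ be the increasingly sorted vectors of packet counts under LBF and under the given policy. Let $S_k$ denote the sum of the first $k$ entries. We show that $S_k(a)\ge S_k(a')$ for all $k$ at all times. The case $k=1$ proves the lemma.

A packet received only under LBF preserves these inequalities. Any other packet goes to rank $j$ in $a$ and to a rank $l\ge j$ in $a'$. Let $j^*$ be the last index with $a_{j^*}=a_j$, and let $l^*$ be the last with $a'_{l^*}=a'_l$. After sorting, $S_k(a)$ grows by $\mathbf 1\{k\ge j^*\}$ and $S_k(a')$ grows by $\mathbf 1\{k\ge l^*\}$.

A violation at $k$ therefore requires $l^*\le k<j^*$ and $S_k(a)=S_k(a')$ before the packet. The inequality at $k+1$ then gives
$$a_l=\dots=a_{k+1}\ge a'_{k+1}>a'_l.$$
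So $a_i\ge a_i'$ for $l\le i\le k$, strictly at $i=l$. This forces $S_{l-1}(a)<S_{l-1}(a')$, a contradiction. ∎

The next inequality is the basis of our analysis.

**Lemma 2.** *Let $\beta>0$ and $s\ge1$. Let $S$ be a set of users, and suppose that the costly server serves a member of $S$ whose buffer is smallest in $S$. Put $W=\sum_{i\in S}e^{-\beta x_i}$, and let $m$ be the ratio of the largest term to $W$. Then $\mathcal LW^s\le\Phi_s(m)W^s$, where*
$$\Phi_s(m)=s\beta\left[1-\frac{(1-m)R_0+mR_1}{(1-m)R(\beta)+mR(s\beta)}\right].$$

*Proof.* Put $q=1-e^{-\beta}$, $w_i=e^{-\beta x_i}/W$ and $\varphi(w)=1-(1-qw)^s$. Concavity of $\varphi$ gives $\varphi(w_i)\ge w_i\varphi(m)/m$. Hence
$$\frac{\mathcal LW^s}{W^s}=s\beta-R_0\sum_{i\in S}\varphi(w_i)-R_c\varphi(m)\le s\beta-(R_0+mR_c)\frac{\varphi(m)}m.\tag{2}$$

We claim that $m/\varphi(m)$ is convex. With $u=1-qm$, it equals $f(u)/q$, where $f(u)=(1-u)/(1-u^s)$. Differentiation gives
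$$f''(u)=\frac{su^{s-2}k(u)}{(1-u^s)^3},\qquad k(u)=(s-1)(1-u^{s+1})-(s+1)(u-u^s).$$
We have $k(1)=k'(1)=0$ and $k''(u)=s(s^2-1)u^{s-2}(1-u)\ge0$. Thus $k\ge0$ on $(0,1)$, which proves the claim.

Comparing with the chord between $m=0$ and $m=1$, we get
$$\frac m{\varphi(m)}\le\frac{(1-m)R(\beta)+mR(s\beta)}{s\beta}.$$
Substituting in (2) completes the proof. ∎

For $\beta=\alpha_0$ and $s=\theta$, the function $\Phi_s$ vanishes identically. This gives a bound that also allows unequal initial buffers.

**Theorem 2.** *Let the initial buffers be $D_1,\dots,D_n>0$, and apply LBF to the users not yet interrupted. Then*
$$\mathbf E[I]\le\Big(\sum_{i=1}^ne^{-\alpha_0D_i}\Big)^{\theta}.$$
*Consequently, $n^*(D,\epsilon)\ge\big\lfloor(\epsilon e^{\alpha_1D})^{1/(\theta-1)}\big\rfloor$.*

*Proof.* Let $W_t$ be the sum of $e^{-\alpha_0x_i(t)}$ over the users not yet interrupted, and let $I_t$ count the others. Between interruptions, $\mathcal LW^\theta\le0$ by Lemma 2. An interruption removes a term equal to $1$ from $W$, which lowers $W^\theta$ by at least $1$. Thus $W_t^\theta+I_t$ is a supermartingale, and $\mathbf E[I]\le W_0^\theta$.

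With equal buffers, symmetry bounds each user's interruption probability by $n^{\theta-1}e^{-\alpha_1D}$. ∎

### C. Performance Comparison

Take the rates used in [1], namely $R_0=1.05$ and $R_c=0.15$. Then $\alpha_0\approx0.0984$ and $\alpha_1\approx0.3764$. The table compares the guarantee of Theorem 2 with an equal split, in which every user has rate $R_0+R_c/n$. None of these targets can be met without the backup.

| $D$ | $\epsilon$ | Users protected by an equal split | Users protected by Theorem 2 |
|---|---|---|---|
| 35 | $10^{-3}$ | 2 | at least 9 |
| 50 | $10^{-3}$ | 7 | at least 67 |
| 100 | $10^{-6}$ | 7 | more than 4500 |

## V. Sharp Asymptotics of the Optimal Policy

Throughout this section, all users start with buffer $D$, the policy is LBF as in Definition 3, and $n$ is large. The deficits then do not depend on $D$.

Let $Y_t\ge Y_t'$ be the two largest deficits, and let $\chi_t=\mathbf 1\{Y_t=Y'_t\}$ indicate a tie. Without a tie, $Y$ drops by exactly one at rate $R_1$. During a tie, no single packet lowers it. Therefore
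$$\mathcal Le^{rY}=\big[\psi_1(r)+R_1(1-e^{-r})\chi\big]e^{rY},\qquad\text{and so}\qquad \mathcal Le^{\alpha_1Y}=\alpha_1\chi e^{\alpha_1Y}.\tag{3}$$
Thus the loss due to sharing accrues only during ties. We will prove a law of large numbers for this loss.

Fix $\beta=\alpha_0/2$. Define a level $b=b_n$ and a rescaled time $z_t$ by
$$ne^{-\alpha_0b}=\sqrt b,\qquad z_t=\frac{t-b/v}{\sqrt b}.$$
Then $b\sim\alpha_0^{-1}\log n$. About $\sqrt b$ free deficits reach $b$, and they do so during a window of length of order $\sqrt b$. So $b$ is the level at which users arrive about as fast as one server can help them.

### A. The Free Deficits

**Lemma 3.** *(a) For $t\ge b/2$ and $y\ge0$, we have $n\mathbf P(\xi(t)\ge b+y)\le Ce^{-\beta y-c|z_t|}$.*

*(b) For all $t\ge0$, we have $\mathbf Ee^{\beta(Y_t-b)}\le Ce^{-c|z_t|}$.*

*(c) Uniformly for bounded $y$ and $z_t$ with $b+y\in t+\mathbb Z$,*
$$n\mathbf P(\xi(t)=b+y)=\rho(z_t)e^{-\alpha_0y}+o(1),\qquad\rho(z)=\sqrt{\tfrac v{2\pi(1-v)}}\;e^{-v^3z^2/(2(1-v))}.$$

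*Proof.* Take $r=\alpha_0+\eta$ in (1), with $\eta=-\operatorname{sgn}(z_t)/\sqrt b$. For large $n$ we have $|\eta|\le\alpha_0/4$. Since $\psi_0(r)\le v\eta+R_0\eta^2/2$,
$$-\eta b+t\psi_0(r)\le-v|z_t|+\frac{R_0t}{2b}\le C-\frac v2|z_t|.$$
The Poisson probability in (1) is at most $C/\sqrt t$. Summing over the lattice gives, for $t\ge b/2$ and all real $y$,
$$\mathbf P(Y_t\ge b+y)\le n\mathbf P(\xi(t)\ge b+y)\le Ce^{-ry-v|z_t|/2}.$$
This proves (a). It also shows that $Y_t-b$ is stochastically dominated by $C-c|z_t|$ plus an exponential variable of rate $r\ge3\beta/2$. This proves (b) for $t\ge b/2$. For $t<b/2$, use $Y_t\le b/2$ and $|z_t|\le b/v$.

Part (c) follows from (1) with $r=\alpha_0$ and the local central limit theorem for the Poisson law. ∎

### B. Contention for the Costly Server

We next show that the second largest deficit has an exponential moment of order strictly above $\alpha_1$.

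**Lemma 4.** *There is $\gamma\in(\alpha_1,2\alpha_1]$, depending only on the rates, such that for all $r\in[\beta,\gamma]$,*
$$\int_0^\infty\mathbf Ee^{r(Y'_t-b)}\,dt\le C\sqrt b.$$

*Proof.* Give user $i$ the weight $e^{\beta(d_i-b)}\mathbf 1\{d_i\ge b\}$. Let $W$ be the sum of the weights and $U$ their maximum. Put $s_0=\alpha_1/\beta>2$ and $p=s_0-\frac14$. For an $s\in(s_0,s_0+\frac12]$ chosen below, define
$$F=W^s-U^s+W^p.$$
This function is nondecreasing in each weight. A weight can become positive only at the times $t_k=b+k$, $k=0,1,\dots$, and $F=0$ before $t_0$.

*Between these times.* Suppose $W>0$, and put $m=U/W$. The served user has weight $U$. A packet multiplies a weight by $e^{-\beta}$ or sets it to zero. By monotonicity, we bound $\mathcal LF$ from above by computing drifts as if it always did the former.

With that convention, $\mathcal LU^s\ge\psi_1(s\beta)U^s=\Phi_s(1)m^sW^s$. Lemma 2 then gives
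$$\mathcal LF\le\big[\Phi_s(m)-\Phi_s(1)m^s\big]W^s+\Phi_p(m)W^p.$$
We have $\Phi_p\le-c$ on $[0,1]$, because $R(\beta)<R_0$ and $R(p\beta)<R_1$.

The bracket is continuously differentiable in $(s,m)$ and vanishes at $m=1$. Its quotient by $1-m$ therefore extends continuously to $[s_0,s_0+\frac12]\times[0,1]$. At $s=s_0$ this quotient equals
$$\frac{\alpha_1(R(\beta)-R_0)}{(1-m)R(\beta)+mR_1}<0.$$
Fix $s>s_0$ so close to $s_0$ that the quotient remains negative on $[0,1]$. Since $1-m\ge(1-m^s)/s$, we obtain $\mathcal LF\le-c_1F$ for some $c_1>0$.

*At time $t_k$.* At most $B_k=\#\{i:\xi_i(t_k)\ge b\}$ weights change from $0$ to $1$. Since $s-1<p<s$, Young's inequality bounds the increase of $F$ by
$$2sB_k(W+B_k)^{s-1}\le\delta W^p+C_\delta B_k^{\,j}.$$
Here $W$ is evaluated just before $t_k$, $\delta>0$ is arbitrary, and $j$ is a fixed integer. By Lemma 3(a), $B_k$ is binomial with bounded mean, so
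$$\mathbf EB_k^{\,j}\le C\,\mathbf EB_k\le Ce^{-c|z_{t_k}|}.$$

Choose $\delta$ with $(1+\delta)e^{-c_1}<1$. The numbers $f_k=\mathbf EF(t_k)$, with $f_{-1}=0$, satisfy
$$f_k\le(1+\delta)e^{-c_1}f_{k-1}+Ce^{-c|z_{t_k}|}.$$
Hence $\int_0^\infty\mathbf EF\,dt\le\sum_kf_k\le C\sqrt b$.

Finally, put $\gamma=s\beta$. If $Y'\ge b$, then $e^{r(Y'-b)}\le(W-U)^s\le F$. If $Y'<b$, then $e^{r(Y'-b)}\le e^{\beta(Y-b)}$, and Lemma 3(b) applies. ∎

The largest deficits also forget past service quickly. For $0\le L\le t$, let $\tilde d$ be an LBF system started at time $t-L$ from the *free* deficits $\xi_i(t-L)$. Drive it with the rank clocks and the costly arrivals of the original system.

**Lemma 5.** *For $\ell\ge0$, the multisets $\{d_i(t)\}$ and $\{\tilde d_i(t)\}$ agree on $[b-\ell,\infty)$, except with probability at most $Ce^{\beta\ell-cL}$.*

*Proof.* Sort both systems. Initially $\tilde d_{(i)}\ge d_{(i)}$ for every rank $i$, and every packet preserves these inequalities. Put
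$$\Delta=\sum_i\big(e^{\beta\tilde d_{(i)}}-e^{\beta d_{(i)}}\big),\qquad q=1-e^{-\beta}.$$
In either system,
$$\mathcal L\sum_ie^{\beta d_i}=\psi_0(\beta)\sum_ie^{\beta d_i}-R_cq\,e^{\beta Y}.\tag{4}$$
Since $\tilde Y\ge Y$, it follows that $\mathbf E\Delta_t\le e^{\psi_0(\beta)L}\,\mathbf E\Delta_{t-L}$, where $\psi_0(\beta)<0$.

The free deficits satisfy (4) without its last term. So, by Lemma 3(b),
$$\mathbf E\Delta_{t-L}=R_cq\int_0^{t-L}e^{\psi_0(\beta)(t-L-u)}\,\mathbf Ee^{\beta Y_u}\,du\le Ce^{\beta b}.$$
If the multisets differ on $[b-\ell,\infty)$, some rank has $\tilde d_{(i)}\ge b-\ell$ and $d_{(i)}\le\tilde d_{(i)}-1$. Then $\Delta_t\ge qe^{\beta(b-\ell)}$, and Markov's inequality finishes the proof. ∎

### C. A Law of Large Numbers for Ties

**Lemma 6.** *There is $\kappa\in(0,\infty)$, depending only on the rates, such that*
$$Q_n:=\frac1{\sqrt b}\int_0^\infty e^{\alpha_1(Y_t-b)}\chi_t\,dt\longrightarrow\kappa\quad\text{in }L^1.$$

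*Proof.* **Step 1: Truncation.** Put $h_t=e^{\alpha_1(Y_t-b)}\chi_t\mathbf 1\{|Y_t-b|\le\ell\}$ and
$$Q_{n,\ell}=b^{-1/2}\int_{|z_t|\le\ell^2}h_t\,dt.$$
Apply Lemma 4 where $Y_t-b>\ell$, recalling that $Y=Y'$ during a tie. Apply Lemma 3(b) to the other omitted parts. This gives
$$\mathbf E|Q_n-Q_{n,\ell}|\le C\big(e^{-(\gamma-\alpha_1)\ell}+e^{-(\alpha_1-\beta)\ell}+e^{(\alpha_1-\beta)\ell-c\ell^2}\big),\tag{5}$$
which tends to zero as $\ell\to\infty$.

**Step 2: Local Poisson approximation.** Fix $\ell$ and an integer $L$, and measure deficits relative to $b$. For a configuration $\zeta$ on a translate of $\mathbb Z$, let $H(\zeta)\in[0,e^{\alpha_1\ell}]$ be the expected value of $h$ after running LBF from $\zeta$ for time $L$.

The function $H$ depends only on the part of $\zeta$ in $[-\ell-L,\infty)$. Indeed, consider the users at or above $-\ell-L+u$ after elapsed time $u$. No user ever joins this set, and it contains the served user whenever it is nonempty. It therefore evolves autonomously, and at $u=L$ it determines $h$.

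Let $\Pi(z,\omega)$ have independent Poisson numbers of users, with means $\rho(z)e^{-\alpha_0y}$, at the sites $y\in(\omega+\mathbb Z)\cap[-\ell-L,\infty)$. Define
$$g(z,\omega)=\mathbf EH(\Pi(z,\omega)).$$
This function is bounded, has period one in $\omega$, and is continuous in $z$ uniformly in $\omega$.

Write $t^-=t-b^{1/4}$. We claim that, uniformly over $|z_t|\le\ell^2$,
$$\mathbf E\Big|\mathbf E\big[H(\{\xi_i(t-L)-b\})\,\big|\,\mathcal F_{t^-}\big]-g(z_t,t-b)\Big|\to0.\tag{6}$$

Given $\mathcal F_{t^-}$, the free deficits at time $t-L$ are independent. For a lattice site $y$, put
$$p_i(y)=\mathbf P(\xi_i(t-L)=b+y\mid\mathcal F_{t^-}).$$
Each $p_i(y)$ is a function of $\xi_i(t^-)$, so these variables are i.i.d. in $i$. They are at most $Cb^{-1/8}$ for large $n$. Hence the variance of $\sum_ip_i(y)$ is at most $Cb^{-1/8}$ times its mean. By Lemma 3(c), $\sum_ip_i(y)-\rho(z_t)e^{-\alpha_0y}\to0$ in $L^2$, uniformly for bounded $y$.

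We now use Le Cam's inequality [11]. If independent points fall in a set with probabilities $p_i$, their configuration on that set is within total variation distance $\sum_ip_i^2$ of the Poisson configuration with the same mean. On $[-\ell-L,J]$, with $J$ fixed, this error tends to zero in $L^1$. So does the error from replacing the means by $\rho(z_t)e^{-\alpha_0y}$. By Lemma 3(a), both configurations are empty above $J$ except with probability $Ce^{-\beta J}$. Letting $J\to\infty$ proves (6).

**Step 3: Averaging.** Put $e_t=h_t-g(z_t,t-b)$, so that $|e_t|\le e^{\alpha_1\ell}$. By Lemma 5 and (6),
$$\mathbf E\big|\mathbf E[e_t\mid\mathcal F_{t^-}]\big|\le C_\ell e^{-cL}+o(1).$$
A bound of the same form holds for $|\mathbf E[e_ue_t]|$ when $u\le t^-$. The pairs $(u,t)$ with $|t-u|<b^{1/4}$ form a vanishing fraction of the pairs in the window. Therefore
$$\limsup_{n}\mathbf E\Big(b^{-1/2}\int_{|z_t|\le\ell^2}e_t\,dt\Big)^2\le C_\ell e^{-cL}.$$
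Splitting the window into unit intervals also gives
$$b^{-1/2}\int_{|z_t|\le\ell^2}g(z_t,t-b)\,dt\to\kappa_{\ell,L}:=\int_{-\ell^2}^{\ell^2}\int_0^1g(z,\omega)\,d\omega\,dz.$$

Thus $\limsup_n\mathbf E|Q_{n,\ell}-\kappa_{\ell,L}|\to0$ as $L\to\infty$. By the triangle inequality, $\kappa_{\ell,L}$ is Cauchy in $L$, and $Q_{n,\ell}$ converges in $L^1$ to its limit. The same argument with (5) shows that $Q_n$ converges in $L^1$ to the finite constant
$$\kappa=\lim_{\ell\to\infty}\lim_{L\to\infty}\kappa_{\ell,L}.\tag{7}$$

**Step 4: Positivity.** Let $Z=\sum_ie^{\alpha_0d_i}$ and $q_0=1-e^{-\alpha_0}$. We have $\mathcal LZ=-R_cq_0e^{\alpha_0Y}$ and $\psi_1(\alpha_0)=-R_cq_0$. So (3) gives
$$\mathcal L(Z-e^{\alpha_0Y})=-R_1q_0\,\chi e^{\alpha_0Y}.$$
Lemma 2 gives $\mathbf EZ_t^\theta\le n^\theta$, and $Z_t\to0$ almost surely. Hence $\mathbf EZ_t\to0$, and
$$R_1q_0\int_0^\infty\mathbf E[\chi_te^{\alpha_0Y_t}]\,dt=n-1.$$

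Define $\mu_n(r)=b^{-1/2}\int_0^\infty\mathbf E[\chi_te^{r(Y_t-b)}]\,dt$. Then $\mu_n(\alpha_0)=(1-1/n)/(R_1q_0)$, while $\mu_n(\beta)\le C$ by Lemma 3(b). Since $\beta<\alpha_0<\alpha_1$, Hölder's inequality gives $\mathbf EQ_n=\mu_n(\alpha_1)\ge c$. Thus $\kappa>0$. ∎

### D. Interruption Probability and Capacity

With $\kappa$ as in (7), define
$$C_*=\alpha_1\alpha_0^{(\theta-1)/2}\kappa,\qquad\lambda_n(D)=C_*\,n^\theta(\log n)^{-(\theta-1)/2}e^{-\alpha_1D}.$$

**Theorem 3.** *Fix $R_0>1$ and $R_c>0$, and let all $n$ users start together with buffer $D$. As $n\to\infty$, uniformly in $D>0$,*
$$P_n(D)=(1+o(1))\big(1-e^{-\lambda_n(D)}\big).$$
*Moreover, LBF satisfies $\mathbf E[I]\le(1+o(1))\lambda_n(D)$, uniformly in $D>0$.*

*Proof.* Write $\lambda=\lambda_n(D)$, and put
$$\tau=\inf\{t:Y_t\ge D\},\qquad G_t=e^{\alpha_1(Y_t-D)},\qquad\Lambda_t=\alpha_1\int_0^tG_u\chi_u\,du.$$
By Lemma 1, $P_n(D)=\mathbf P(\tau<\infty)$. By (3), $G-\Lambda$ is a martingale. Since $Y$ has no upward jumps, $G_\tau=1$ when $\tau<\infty$. Also $G_t\to G_\infty=0$ almost surely.

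The definition of $b$ gives
$$\alpha_1\kappa\sqrt b\,e^{-\alpha_1(D-b)}=(1+o(1))\lambda.\tag{8}$$
Hence $\Lambda_\infty/\lambda\to1$ in $L^1$ by Lemma 6, and $G_0/\lambda\to0$. Neither ratio depends on $D$. To prove the first claim, it suffices to treat sequences $(n,D)$ along which $\lambda\to\lambda_0\in[0,\infty]$.

*Case $\lambda_0=0$.* Optional stopping and bounded convergence give
$$\mathbf P(\tau<\infty)=G_0+\mathbf E\Lambda_\tau\le(1+o(1))\lambda\to0.$$
The $L^1$ convergence then yields
$$\mathbf E[\Lambda_\infty-\Lambda_\tau]\le\mathbf E[\Lambda_\infty;\tau<\infty]=o(\lambda).$$
Thus $\mathbf P(\tau<\infty)\sim\lambda$.

*Case $0<\lambda_0<\infty$.* Let $\sigma=\tau\wedge\inf\{t:\Lambda_t\ge\lambda_0+1\}$. The process $(1-G)e^\Lambda$ is bounded up to $\sigma$ and has drift $-\alpha_1e^\Lambda G^2\chi$. Therefore
$$\mathbf E\big[(1-G_\sigma)e^{\Lambda_\sigma}\big]=1-G_0-\alpha_1\mathbf E\int_0^\sigma e^{\Lambda_t}G_t^2\chi_t\,dt.$$
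Before $\sigma$ we have $G\le1$, so $G^2\chi\le e^{\gamma(Y'-D)}$. By Lemma 4 and (8), the last term is
$$O\big(\sqrt b\,e^{-\gamma(D-b)}\big)=O\big(e^{-(\gamma-\alpha_1)(D-b)}\big).$$
This tends to zero, because (8) forces $D-b\to\infty$.

Since $\Lambda_\infty\to\lambda_0$ in probability, $\sigma=\tau$ with probability tending to one. The left side is therefore $e^{\lambda_0}\mathbf P(\tau=\infty)+o(1)$. Hence $\mathbf P(\tau=\infty)\to e^{-\lambda_0}$.

*Case $\lambda_0=\infty$.* The previous case and monotonicity in $D$ give $P_n(D)\to1$.

For the second claim, each $e^{\alpha_1d_i}$ is a submartingale, because no user is served faster than $R_1$. Doob's inequality gives
$$\sum_i\mathbf P\Big(\sup_{u\le t}d_i(u)\ge D\Big)\le\mathbf EG_t+n\,\mathbf Ee^{\alpha_1(Y'_t-D)}.$$
For fixed $n$, Lemma 4 shows that the last term tends to zero along a sequence $t\to\infty$. Therefore $\mathbf E[I]\le G_0+\mathbf E\Lambda_\infty=(1+o(1))\lambda$. ∎

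**Corollary 1.** *For fixed $\delta\in(0,1)$, the infimum of the $D$ with $P_n(D)\le\delta$ is*
$$\frac{\log n}{\alpha_0}-\frac12\Big(\frac1{\alpha_0}-\frac1{\alpha_1}\Big)\log\log n+\frac1{\alpha_1}\log\frac{C_*}{-\log(1-\delta)}+o(1).$$

*Proof.* Solve $\lambda_n(D)=-\log(1-\delta)$, and use Theorem 3 and monotonicity in $D$. ∎

The leading term is the same as with no backup. The dependence on $\delta$, however, is the same as with $n$ dedicated backups.

**Corollary 2.** *Put $K=(\epsilon e^{\alpha_1D}/C_*)^{1/(\theta-1)}$. Along any sequence $(D,\epsilon)$ with $K\to\infty$ and $\epsilon K\sqrt{\log K}\to0$,*
$$n^*(D,\epsilon)\sim K\sqrt{\log K}.$$
*In particular, for $\alpha_0<a<\alpha_1$ and $\nu=\alpha_0(\alpha_1-a)/(\alpha_1-\alpha_0)$,*
$$n^*(D,e^{-aD})\sim C_*^{-1/(\theta-1)}\sqrt{\nu D}\;e^{\nu D}\qquad(D\to\infty).$$

*Proof.* Fix $w>0$ and take $n=\lceil wK\sqrt{\log K}\rceil$. Then $\lambda_n(D)\sim w^{\theta-1}n\epsilon\to0$.

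If $w>1$, Theorem 3 eventually gives $P_n(D)>n\epsilon$. By the union bound, no policy is feasible. If $w<1$, LBF eventually has $\mathbf E[I]<n\epsilon$, and it is feasible by symmetry.

For $\epsilon=e^{-aD}$, we have $K=C_*^{-1/(\theta-1)}e^{\nu D}$. The hypotheses hold because $0<\nu<\alpha_0<a$. ∎

For large initial buffers, the bound in [1, Theorem 6] on one user's expected usage time is a constant multiple of $1/K$. Corollary 2 thus says that the capacity is the reciprocal of that usage time, multiplied by an effective service window of order $\sqrt{\log K}$.

## VI. Conclusions and Future Work

We determined how well one costly server can back up many identical users who start together, when arrivals are independent Poisson processes and the free rate exceeds the playback rate. For targets $e^{-aD}$ with $\alpha_0<a<\alpha_1$, an off-line schedule protects a bounded number of users. Serving the lowest buffer protects exponentially many, and it attains the capacity up to a factor $1+o(1)$.

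The constant $C_*$ is specified through the limit (7), and a closed form remains open. For Brownian buffers, a heuristic calculation from the stationary law in [8] suggests the value $\sqrt\theta\,(4\pi)^{-(\theta-1)/2}/\Gamma(\theta)$. We have not proved this. Staggered starting times and correlated free channels are also left open.

## References

[1] A. ParandehGheibi, M. Médard, A. Ozdaglar and S. Shakkottai, "Access-network association policies for media streaming in heterogeneous environments," arXiv:1004.3523, 2010.

[2] A. ParandehGheibi, A. Ozdaglar and M. Médard, "QoE-aware media streaming in technology and cost heterogeneous networks," arXiv:1203.3258, 2012.

[3] A. ParandehGheibi, M. Médard, S. Shakkottai and A. Ozdaglar, "Avoiding interruptions – QoE trade-offs in block-coded streaming media applications," arXiv:1001.1937, 2010.

[4] H. P. McKean and L. A. Shepp, "The advantage of capitalism vs. socialism depends on the criterion," *J. Math. Sci.*, vol. 139, 2006.

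[5] S. Ankirchner, R. Hesse and M. Klein, "On the joint survival probability of two collaborating firms," *J. Appl. Probab.*, published online 2023.

[6] W. Tang and L.-C. Tsai, "Optimal surviving strategy for drifted Brownian motions with absorption," *Ann. Probab.*, vol. 46, pp. 1597–1650, 2018.

[7] A. Sarantsev and L.-C. Tsai, "Stationary gap distributions for infinite systems of competing Brownian particles," *Electron. J. Probab.*, vol. 22, 2017.

[8] L.-C. Tsai, "Stationary distributions of the Atlas model," arXiv:1702.02043, 2017.

[9] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[10] Y. Peres, K. Talwar and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures & Algorithms*, vol. 47, 2015.

[11] A. D. Barbour, L. Holst and S. Janson, *Poisson Approximation*. Oxford University Press, 1992.
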